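# Which Regularizers Have Zero Localization Bias in MEG/EEG Source Imaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf and Nagarajan showed that many Bayesian MEG/EEG imaging methods estimate covariance components with a common data-fit term and different regularizers. One of these regularizers, the log-determinant of empirical Bayes, is known to have zero localization bias. This paper asks which others do, for two or more sources in noise and any analytic lead field. With no assumption on the regularizer, exact locations are shown to force exact relative powers for almost every uncorrelated configuration. This leads to a classification: if the estimates are unbiased and vary continuously, the regularizer acts as the trace of the resolution matrix plus a function of a Kullback-Leibler divergence. Every separable regularizer, whatever its depth weighting, fails on almost every configuration. Convex unbiased regularizers do exist, but they underestimate every source power by more than a factor of two, and this constant is sharp. Finally, every regularizer fails on almost every configuration of correlated dipoles.

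## I. Introduction

Magnetoencephalography (MEG) and electroencephalography (EEG) record the fields of neural currents at $d_b$ sensors and $n$ time points. The data obey $B=LS+\mathcal E$, where $L$ is the lead-field matrix, $S$ holds the unknown sources, and the noise has covariance $\Sigma_\epsilon$. Because candidate locations far outnumber sensors, the reconstruction depends on the prior.

Wipf and Nagarajan [16] placed many choices of prior in one framework. Nonnegative hyperparameters $\gamma$ define a model covariance $\Sigma_b$ and are found by minimizing

$$\mathcal L(\gamma)=\operatorname{trace}[C_b\Sigma_b^{-1}]+h(\gamma),\qquad C_b=n^{-1}BB^T. \tag{1}$$

Empirical Bayes ($\gamma$-MAP) and mean-field variational Bayes (VB) take $h$ to be $\log|\Sigma_b|$ plus a sum over components. Source-space MAP ($S$-MAP), which includes minimum current estimation (MCE), uses only a sum over components.

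A standard test of such methods is localization bias. For one noiseless dipole, sLORETA [9], [12] and a whole family of related linear methods [10] pass it. So does $\gamma$-MAP with a flat hyperprior, which also handles noise as $n\to\infty$ and several uncorrelated dipoles [15]–[17]. In contrast, [16] reports bias for all $S$-MAP algorithms known to its authors. This suggests a converse question: *among all functions $h$ in (1), which ones are unbiased?*

The negative results we know of concern particular estimators. The bias of $\ell_1$ penalties for nearby sources was observed in [5] and computed at small noise in [1]. Exact recovery by $\ell_p$ penalties from a noisy observation is discussed in [4]. Closest in spirit is [2], which identifies the metrics that make a single-dipole scan unbiased in noise. Unbiased searches over tuples of locations are also known [7], [13], but they are not minimizers of (1) with finite hyperparameters.

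Our starting point is borrowed from mechanism design. There, optimality produces a convex value function [11], and the symmetry of its second derivatives restricts what can be implemented [3]. We combine this with the principle, due to Nagano [8], that analytic constraints propagate along orbits of vector fields. The result is a necessary condition that holds for every regularizer.

Section II gives the model, and Section III classifies the unbiased regularizers. Sections IV, V and VI treat separable regularizers, convex regularizers and correlated sources. Section VII summarizes. Proofs are in the appendices.

## II. Covariance Components and Localization Bias

### A. The Model

We assume that $\Sigma_\epsilon$ is known and positive definite, and whiten so that $\Sigma_\epsilon=I$. Sources are indexed by a connected open set $\Omega\subset\mathbb R^{d_x}$. A unit source at $y\in\Omega$ contributes a nonzero positive semidefinite matrix $Q(y)$ to the sensor covariance. We assume that $Q$ is real-analytic and put

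$$N=\dim\operatorname{span}\{Q(y):y\in\Omega\}.$$

For dipoles, $Q(y)=\ell(y)\ell(y)^T$, and the lead field $\ell$ is analytic inside a homogeneous compartment. The index $y$ may also include an orientation or a patch width, and $Q$ may have any rank.

The hyperparameters form a nonnegative function $\gamma$ on $\Omega$ with finite support, and

$$\Sigma_b=I+\sum_y\gamma(y)Q(y).$$

A *regularizer* is any function $h(\gamma)$ with values in $(-\infty,\infty]$. It may depend on the lead field but not on $C_b$. A grid is imposed by setting $h=\infty$ whenever $\gamma$ is not supported on it. An *estimate* is a global minimizer of (1) with finite cost.

### B. Localization Bias

Let $\mathcal X$ be the set of $x\in\Omega^k$ for which $Q(x_1),\dots,Q(x_k)$ are linearly independent. For $k\le N$ it is open and has full Lebesgue measure. A *configuration* of $k$ uncorrelated sources is a pair $z=(a,x)$ with powers $a\in(0,\infty)^k$ and locations $x\in\mathcal X$. Its covariance is

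$$C(z)=\Sigma(a,x)\triangleq I+\sum_{i=1}^k a_iQ(x_i).$$

In practice the grid and the tuning may change as $n$ grows. We therefore call any sequence of regularizers $h_1,h_2,\dots$ a *method*. A single regularizer is a constant sequence.

**Definition:** A method *localizes $z$ with weights* $\alpha\in(0,\infty)^k$ if there are matrices $C_\nu\to C(z)$, and estimates $\gamma_\nu$ for $h_\nu$ and $C_b=C_\nu$, such that

$$\sum_{y\in O}\gamma_\nu(y)Q(y)\;\longrightarrow\;\sum_{i:\,x_i\in O}\alpha_iQ(x_i)$$

for every open $O\subseteq\Omega$ whose boundary contains no $x_i$.

Thus in the limit no source is displaced or lost, and no ghost source remains. The weights may be any positive numbers. Since only one sequence $C_\nu$ is required, a failure to localize applies to every realization of the data whose sample covariance converges to $C(z)$.

## III. Arbitrary Regularizers

### A. Locations Determine Relative Powers

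One might expect that a regularizer could keep the locations correct while shrinking weak or deep sources more than others. This is impossible.

**Theorem 1:** Let $2\le k<N$ and fix any method. For almost every configuration $z=(a,x)$, if the method localizes $z$ with weights $\alpha$, then $\alpha=\theta a$ for some scalar $\theta=\theta(z)>0$.

The proof is in Appendices A and B. It assumes no continuity, concavity or measurability of the regularizers. The number $N$ can be as large as $d_b(d_b+1)/2$, so the theorem allows more sources than sensors.

The mechanism is a reciprocity law. It forces two sources to be shrunk by the same factor whenever the Fisher information couples their locations. That coupling can vanish at the estimated weights, so the proof transports the constraint to a tight cluster of sources, where it cannot vanish.

### B. The Unbiased Regularizers

Split the log-determinant into two parts:

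$$\log|\Sigma|=\operatorname{df}(\Sigma)+D(\Sigma),\qquad \operatorname{df}(\Sigma)\triangleq\operatorname{trace}[I-\Sigma^{-1}].$$

Here $\operatorname{df}$ is the trace of the resolution matrix, and $D(\Sigma)=2\,\mathrm{KL}[\mathcal N(0,I)\,\|\,\mathcal N(0,\Sigma)]$. For $\Psi:[0,\infty)\to(-\infty,\infty]$, define

$$h_\Psi(\gamma)=\operatorname{df}(\Sigma_b)+\Psi\big(D(\Sigma_b)\big). \tag{2}$$

**Theorem 2:**

(a) Let $C_b=C(a,x)$. Every estimate for $h_\Psi$ has $\Sigma_b=\Sigma(\theta a,x)$ for some $\theta\ge0$, so the weights $\theta a$ at $x$ also form an estimate. Estimates exist, and have $\theta>0$, if $\Psi$ is lower semicontinuous, $\Psi(0)<\infty$, $\Psi(t)\le\Psi(0)+o(\sqrt t)$ as $t\to0$, and $\Psi(t)\to\infty$ as $t\to\infty$.

(b) Conversely, let $2\le k<N$ and let $\mathcal U\subset\mathcal X$ be open and connected. Suppose that for every $z=(a,x)\in(0,\infty)^k\times\mathcal U$, a regularizer $h$ has an estimate $\gamma_z$ for $C_b=C(z)$ with support $\{x_1,\dots,x_k\}$, and that its weights are continuous in $z$. Then there is a function $\Psi$ such that $h(\gamma_z)=h_\Psi(\gamma_z)$ for all these $z$, and each $\gamma_z$ is also an estimate for $h_\Psi$.

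The proof is in Appendix C. If the covariance determines the configuration, then every estimate in (a) with $\theta>0$ has exactly the true support.

The choice $\Psi(t)=t$ is flat $\gamma$-MAP, for which (a) is known [15], [16]. The choice $\Psi(t)=t/\theta$ amounts to running flat $\gamma$-MAP on $I+\theta(C_b-I)$. A general $\Psi$ selects $\theta$ from the data. Part (b) says that this rescaling is the only freedom available.

## IV. Analysis of $S$-MAP, $\gamma$-MAP and VB

These methods have regularizers of the form

$$h_\nu(\gamma)=c\log|\Sigma_b|+\sum_y f_\nu\big(\gamma(y),y\big). \tag{3}$$

We allow any $f_\nu$ with values in $(-\infty,\infty]$ such that $f_\nu(0,y)=0$ for all but finitely many $y$. The dependence on $y$ accommodates every grid and every depth weighting. $S$-MAP has $c=0$. Both $\gamma$-MAP and mean-field VB have $c=1$, the latter by [16, Theorem 7].

**Theorem 3:** Let $2\le k<N$ and consider a method of the form (3). If $c\ne1$, the configurations that it localizes form a set of measure zero. If $c=1$, then $\alpha=a$ for almost every configuration that it localizes.

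The proof is in Appendix D. It has three consequences.

First, no separable penalty and no depth weighting can make $S$-MAP unbiased, even on a small open set of source pairs. A test with one dipole does not reveal this. Depth-normalized MCE has $h=\operatorname{trace}[\Sigma_b-I]$, and its cost is minimized over all positive definite matrices at $\Sigma_b=C_b^{1/2}$. When $C_b=I+a\ell\ell^T$, this is $I+\alpha\ell\ell^T$ with $\alpha>0$. Hence this method localizes every single dipole and almost no pair.

Second, a factorial hyperprior cannot change the limiting source powers without destroying exact localization.

Third, fixing the noise variance in $\gamma$-MAP at $c$ times its true value gives (3), after rescaling $\gamma$ and the cost. Inflating the noise level to obtain sparser images therefore introduces bias for almost every pair, and no factorial hyperprior removes it.

## V. Convex Regularizers

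The main advantage of MCE identified in [16] is its convex cost. The data-fit term in (1) is always convex, so it is natural to ask whether a convex, necessarily non-separable, regularizer can be unbiased. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest nonzero eigenvalues of $C(z)-I$.

**Theorem 4:**

(a) Let $2\le k<N$ and let every $h_\nu$ be convex. For almost every configuration that is localized, the factor in Theorem 1 satisfies

$$\theta\le\frac1{2+\mu_{\min}}<\frac12 .$$

(b) Let $0<\theta_0<1/2$ and $\sigma_0=2(1-\theta_0)$. The regularizer $\operatorname{df}+D/\theta_0$, restricted to $\Sigma_b\preceq\sigma_0I$, is convex. It localizes with $\theta=\theta_0$ every configuration for which $\theta_0\le1/(2+\mu_{\max})$. If it is restricted instead to $D(\Sigma_b)\le\log\sigma_0+1/\sigma_0-1$, it is convex and localizes *every* configuration.

Here a restricted regularizer equals $\infty$ outside the stated set. The proof is in Appendix D. Part (b), applied to weak sources, shows that the constant $1/2$ is sharp for every lead field.

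The fitted field is $L\hat S=(I-\Sigma_b^{-1})B$. By (a), its gain along the weakest signal direction satisfies

$$\frac{\theta\mu_{\min}}{1+\theta\mu_{\min}}\le\frac12\cdot\frac{\mu_{\min}}{1+\mu_{\min}} .$$

At any signal-to-noise ratio, a convex unbiased method therefore has at most half the Wiener gain in that direction.

## VI. Correlated Sources

Now let $Q=\ell\ell^T$ with $\ell$ analytic. A correlated configuration is a pair $z=(P,x)$, where $P$ is a positive definite $k\times k$ source covariance. Then

$$C(z)=I+UPU^T,\qquad U=[\ell(x_1),\dots,\ell(x_k)].$$

The definition of localization is unchanged.

**Theorem 5:** Let $2\le k<\dim\operatorname{span}\{\ell(y):y\in\Omega\}$. For every method, the correlated configurations that it localizes form a set of measure zero.

The proof is in Appendix E. The tolerance of $\gamma$-MAP to correlations reported in [15], [17] is therefore approximate at any fixed noise level, and no change of regularizer makes it exact.

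## VII. Discussion

For two or more sources in noise, zero localization bias nearly determines the regularizer in (1):

- Correct locations force correct power ratios.
- The regularizers with continuous unbiased estimates act as $\operatorname{df}+\Psi(D)$.
- Among the standard methods (3), only those with the correctly scaled log-determinant can be unbiased, and they then recover the powers as well.
- Convexity is compatible with zero bias, at the sharp price of a factor of two.
- No regularizer is unbiased for generic correlated dipoles.

These results concern global minimizers, a fixed noise covariance and finite limiting weights. The last restriction matters: least-squares dipole fitting corresponds to infinite weights and is consistent for correlated sources [13]. We do not bound the size of the bias, which may be small for strong or well-separated sources. Nor do we address the weaker criterion that only the peaks of a blurred image be correctly placed.

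## Appendix A: Two Lemmas

Given $\alpha$ and $x$, write

$$\Sigma=\Sigma(\alpha,x),\quad K=\Sigma^{-1},\quad Y=\Sigma-I,\quad Q_i=Q(x_i),\quad T_x=\operatorname{span}\{Q_1,\dots,Q_k\}.$$

On symmetric matrices we use the inner product $\langle H,H'\rangle=\operatorname{trace}[KHKH']$.

The derivative of $D$ at $\Sigma$ in the direction $H$ is $\langle Y,H\rangle$. Also, $D$ is the sum of $\log\sigma+1/\sigma-1\ge0$ over the eigenvalues $\sigma$ of $\Sigma$. Hence its level sets in the positive definite cone are compact. For any symmetric $Y\neq0$, the function $s\mapsto D(I+sY)$ increases from $0$ to $\infty$, with positive derivative, on the interval of $s>0$ where $I+sY\succ0$.

We use two classical facts.

- *Alexandrov's theorem* [14, Theorem 14.25]. A finite concave function $\phi$ on an open convex set is differentiable at almost every $z$. Moreover, at almost every $z$ there is a symmetric matrix $A$ such that all supergradients at $z'$ equal $\nabla\phi(z)+A(z'-z)+o(|z'-z|)$.
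- *The density theorem* [6, Chapter 2]. Any subset of Euclidean space has outer Lebesgue density one at almost all of its points.

The first lemma applies to both kinds of configuration. In the correlated case, $a_i$ means $P_{ii}$.

**Lemma 1:** Let $E$ be the set of configurations localized by a method, and choose weights $\alpha(z)$ for each $z\in E$. There is a set $E'\subset E$, with $E\setminus E'$ null, such that at each $z\in E'$:

(i) every direction is a limit of directions from $z$ to points of $E'$ tending to $z$;

(ii) the weights are unique, and $\alpha$ is differentiable relative to $E'$;

(iii) for all vectors $\zeta,\zeta'$, the differentials of $C(z)$ and $\Sigma(\alpha(z),x)$ satisfy

$$\langle d\Sigma(\zeta),dC(\zeta')\rangle=\langle d\Sigma(\zeta'),dC(\zeta)\rangle. \tag{4}$$

*Proof:* Assume $E\neq\emptyset$. For symmetric $C$, let $V_\nu(C)$ be the infimum of (1) with $h=h_\nu$ and $C_b=C$. It is an infimum of affine functions with slopes $0\prec\Sigma_b^{-1}\preceq I$, and it is finite at some point. So the $V_\nu$ are finite, concave and uniformly Lipschitz. A subsequence of $V_\nu-V_\nu(0)$ converges locally uniformly to a concave Lipschitz function $V$.

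The matrix $\Sigma_b^{-1}$ of an estimate is a supergradient of $V_\nu$ at $C_\nu$. In the limit, $K$ is a supergradient of $V$ at $C(z)$, for every $z\in E$ and every admissible choice of weights.

On any closed ball of configurations, $V(C(z))-M|z|^2$ is concave for large $M$. This holds because $V$ is an infimum of affine functions with bounded slopes and $C$ is smooth. At $z\in E$ this function has the supergradient $\pi(z)-2Mz$, where

$$\pi(z)\cdot\zeta'=\operatorname{trace}[K\,dC(\zeta')].$$

The $a_i$-component of $\pi$ is $\pi_i=\operatorname{trace}[KQ_i]=\partial\log|\Sigma|/\partial\alpha_i$. The Hessian of $\log|\Sigma|$ in $\alpha$ is $-[\langle Q_i,Q_j\rangle]$, which is negative definite. Hence $(\alpha,x)\mapsto(\pi_1,\dots,\pi_k,x)$ is a diffeomorphism onto an open set, and $\alpha$ is a smooth function of $(\pi,x)$.

Remove from $E$ the points where Alexandrov's conclusion fails, and then those where the remaining set does not have outer density one. Removing null sets does not change densities, so (i) holds. At the remaining points $\pi$ is unique and differentiable, which gives (ii). The derivative of $\pi$ is the symmetric form

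$$-\langle d\Sigma(\zeta),dC(\zeta')\rangle+\operatorname{trace}[K\,d^2C(\zeta,\zeta')].$$

The second term is symmetric, and (4) follows. ∎

Call $\{(z,\alpha(z)):z\in E'\}$ the *graph*. Parts (i) and (ii) give the following rule, which may also be applied locally.

**(R)** If a smooth function of $(z,\alpha)$ vanishes on the graph, then at each point of the graph so does its derivative along every vector $(\zeta,d\alpha(\zeta))$.

**Lemma 2:** Let $q$ be an analytic map from $\Omega$ to a finite-dimensional vector space, whose values span more than $k$ dimensions. Let $\mathcal K$ be a compact set of inner products on that space. There are points $x_i^*\in\Omega$ and directions $\xi_i^*$, $i=1,\dots,k$, such that the $q(x_i^*)$ are independent and

$$\langle\Pi\dot q_i,\Pi\dot q_j\rangle\ne0$$

for all $i,j$ and all inner products in $\mathcal K$. Here $\dot q_i$ is the derivative of $q$ at $x_i^*$ along $\xi_i^*$, and $\Pi$ projects onto the orthogonal complement of the $q(x_i^*)$.

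*Proof:* By polynomial approximation with interpolation, finitely many points of a connected open set lie on a polynomial arc within it. Take an arc $y(s)$ through $k+1$ points with independent values of $q$, and put $r(s)=q(y(s))$. The Wronskian of linearly independent analytic functions is not identically zero. Hence $r,r',\dots,r^{(k)}$ are independent at some interior point $s_0$.

Take distinct $s_1,\dots,s_k$ near $s_0$, and set $x_i^*=y(s_i)$ and $\xi_i^*=y'(s_i)$. The $r(s_i)$ span the same space as the divided differences $r[s_1,\dots,s_j]$, $j\le k$. As the nodes approach $s_0$, these tend to $r^{(j-1)}(s_0)/(j-1)!$. Differentiating Newton's interpolation formula gives

$$\Pi r'(s_i)=\prod_{l\ne i}(s_i-s_l)\;\Pi\, r[s_1,\dots,s_k,s_i].$$

For every $i$, the last vector tends to the component of $r^{(k)}(s_0)/k!$ orthogonal to the lower derivatives. This common limit is nonzero, and the convergence is uniform over $\mathcal K$. ∎

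## Appendix B: Proof of Theorem 1

*Step 1: Constraints on the graph.* Work on the set of $(a,x,\alpha)\in\mathbb R^k\times\mathcal X\times\mathbb R^k$ with $\Sigma\succ0$, allowing either sign for $a_i$ and $\alpha_i$. Let $\Pi$ project onto the orthogonal complement of $T_x$.

For $\xi=(\xi_1,\dots,\xi_k)$, define a vector field $X_\xi$ by

$$\dot x=\xi,\qquad \dot C\perp T_x,\qquad\dot\Sigma\perp T_x .$$

These conditions determine $\dot a$ and $\dot\alpha$ uniquely. The field is analytic, and it is linear in $\xi$. Writing $\dot Q_i$ for the derivative of $Q$ at $x_i$ along $\xi_i$, we have

$$\dot C=\sum_ia_i\Pi\dot Q_i,\qquad\dot\Sigma=\sum_i\alpha_i\Pi\dot Q_i .$$

At $z\in E'$, let $\zeta$ be the $(a,x)$-part of $X_\xi$, and let $\zeta'$ change only $a$. Then $d\Sigma(\zeta')\in T_x$, while $dC(\zeta')$ ranges over all of $T_x$. So (4) gives $d\Sigma(\zeta)\perp T_x$, which means

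$$(\zeta,d\alpha(\zeta))=X_\xi. \tag{5}$$

Now apply (4) to two such vectors, one moving only $x_i$ and the other only $x_j$. We find that

$$F_{ij}\triangleq(\alpha_ia_j-\alpha_ja_i)\,\langle\Pi\dot Q_i,\Pi\dot Q_j\rangle$$

vanishes on the graph, for any fixed directions $\xi_i,\xi_j$. By (5), (R) and induction, all iterated derivatives of $F_{ij}$ along the fields $X_\xi$ vanish there too.

*Step 2: Transport to a cluster.* Fix $z=(a,x)\in E'$ and let $\delta=D(\Sigma)>0$. Apply Lemma 2 to $Q$ and the inner products of the compact set $\{D=\delta\}$, obtaining $x^*$ and $\xi^*$. Join $x$ to $x^*$ by a polynomial arc $x(t)$, $0\le t\le1$, in $\Omega^k$.

This arc lies in $\mathcal X$ except at finitely many times. The subspace $T(t)=T_{x(t)}$ extends analytically through each exceptional time $t_0$: divide $Q_1\wedge\dots\wedge Q_k$ by its leading power of $t-t_0$.

Starting from $Y(0)=\Sigma-I$ and $Z(0)=C(z)-I$, solve

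$$Y(t),Z(t)\in T(t),\qquad \dot Y(t),\dot Z(t)\perp T(t), \tag{6}$$

with orthogonality taken at $\Sigma(t)=I+Y(t)$. In a local analytic basis of $T(t)$, this is an analytic differential equation, linear in $Z$. Since $\dot D=\langle Y,\dot Y\rangle=0$, the matrix $\Sigma(t)$ stays in the compact set $\{D=\delta\}$. The solution therefore exists and is analytic on $[0,1]$.

*Step 3: Conclusion.* The coefficients $\alpha(t)$ and $a(t)$ of $Y(t)$ and $Z(t)$ in the $Q(x_i(t))$ are meromorphic in $t$. Near $t=0$, the curve $(a(t),x(t),\alpha(t))$ has velocity $X_{\dot x(t)}$.

Evaluate $F_{ij}$, with directions $\xi_i^*,\xi_j^*$, along this curve. The result is meromorphic, and by Step 1 it vanishes to infinite order at $t=0$. So it vanishes identically.

At $t=1$, the second factor of $F_{ij}$ is nonzero by Lemma 2. Since $Y(1)\neq0$, we obtain $Z(1)=\lambda Y(1)$ for some $\lambda$. The matrix $Z-\lambda Y$ solves the linear equation in (6) and vanishes at $t=1$, so it vanishes at $t=0$. Thus $a=\lambda\alpha$, and $\theta=1/\lambda>0$. ∎

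## Appendix C: Proof of Theorem 2

The Stein loss $\mathcal S(\Sigma,\Sigma')=\operatorname{trace}[\Sigma K']-\log|\Sigma K'|-d_b$ is nonnegative and vanishes only when $\Sigma=\Sigma'$. Direct expansion gives

$$\operatorname{trace}[(\Sigma-I)(K'-K)]=\mathcal S(\Sigma,\Sigma')+D(\Sigma)-D(\Sigma'). \tag{7}$$

With $g=h-\operatorname{df}$, the cost (1) equals $d_b+\operatorname{trace}[(C_b-I)\Sigma_b^{-1}]+g$.

*Part (a).* Given a model covariance $\Sigma'\ne I$ of finite cost, choose $\theta>0$ so that $\Sigma=\Sigma(\theta a,x)$ has $D(\Sigma)=D(\Sigma')$. By (7), the cost of $\Sigma'$ exceeds that of $\Sigma$ by $\mathcal S(\Sigma,\Sigma')/\theta$. This proves the first claim and reduces the minimization to $\theta\ge0$.

Under the further assumptions, the cost is lower semicontinuous and coercive in $\theta$. Near zero it is at most its value at zero minus $\theta\|C_b-I\|_{\mathcal F}^2$, plus $o(\theta)$. So the minimum is attained, and not at $\theta=0$.

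*Part (b).* By Theorem 1 and continuity, $a=\lambda(z)\alpha(z)$ everywhere, with $\lambda>0$ continuous. Let $\delta(z)$ and $g(z)$ be the values of $D$ and $g$ at $\gamma_z$.

Write $z=(\tau,\eta)$, where $\tau=\sum_ia_i$ and $\eta=(a/\tau,x)$ labels a ray. The set of rays is connected. The total estimated weight is a smooth function $s(\delta,\eta)$, increasing in $\delta$, and $\tau=\lambda s(\delta,\eta)$.

Comparing $\gamma_z$ with $\gamma_{z'}$ on the data $C(z)$, and using (7), gives

$$g'-g\ge\lambda(\delta'-\delta)-\lambda\,\mathcal S(\Sigma,\Sigma'). \tag{8}$$

Together with the reversed inequality, this shows that $g$ is continuous.

Along a ray, $\delta$ is nondecreasing in $\tau$. Indeed, put $Z=(C-I)/\tau$. Adding the two optimality inequalities gives $(\tau-\tau')\operatorname{trace}[Z(K'-K)]\ge0$, and $\operatorname{trace}[Z(I+sZ)^{-1}]$ is strictly decreasing in $s$.

Near any given configuration, for large $M$,

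$$\lambda\,\mathcal S(\Sigma,\Sigma')\le M\big[(\delta'-\delta)^2+|\eta'-\eta|^2\big].$$

Enlarge $M$ so that $w\triangleq\lambda+2M\delta=\tau/s(\delta,\eta)+2M\delta$ is locally increasing in both $\tau$ and $\delta$. Then $w$ is continuous and strictly increasing along rays. Hence $(w,\eta)$ are continuous local coordinates, which we let range over the product of an interval and a ball.

Put $\phi=g+M\delta^2-w\delta$. Inequality (8) implies

$$\phi'-\phi+(w'-w)\delta'\ge-M|\eta'-\eta|^2. \tag{9}$$

Apply (9) in both directions. For $w'=w$ it gives $|\phi'-\phi|\le M|\eta'-\eta|^2$, so $\phi$ does not depend on $\eta$. For $\eta'=\eta$ it gives $\partial\phi/\partial w=-\delta$, by continuity of $\delta$. So locally $\delta$, and then $\lambda$ and $g$, depend on $w$ alone.

The set of rays on which a given triple $(\lambda,\delta,g)$ occurs is therefore open. It is also closed, by continuity and the formula $\tau=\lambda s(\delta,\eta)$. Hence all rays carry the same triples. On one ray, $\delta$ determines the estimate and so determines $g$. Thus $g=\Psi(\delta)$ for a single function $\Psi$.

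Set $\Psi=\infty$ at values of $\delta$ that never occur. By the proof of (a), minimization for $h_\Psi$ reduces to the ray of $z$. On that ray, $h_\Psi=h$ wherever $h_\Psi$ is finite. So $\gamma_z$ is an estimate for $h_\Psi$. ∎

## Appendix D: Proofs of Theorems 3 and 4

By Appendix B, $a=\lambda\alpha$ on $E'$, where $\lambda=a_1/\alpha_1$.

**Lemma 3:** At $z\in E'$, every variation $(\dot\alpha,\dot x)$ with $\langle Y,\dot\Sigma\rangle=0$ is produced by some $\zeta$ with $d\lambda(\zeta)=0$.

*Proof:* By (R), $dC=\lambda\,d\Sigma+Y\,d\lambda$. With $\delta=D(\Sigma)$, equation (4) becomes

$$d\delta(\zeta)\,d\lambda(\zeta')=d\delta(\zeta')\,d\lambda(\zeta).$$

So $d\lambda$ and $d\delta$ are linearly dependent, and their common kernel has codimension at most one. On this kernel $\zeta=(\lambda\,d\alpha(\zeta),dx(\zeta))$. The kernel therefore maps injectively into the hyperplane $\langle Y,\dot\Sigma\rangle=0$, and by dimension it maps onto it. ∎

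Put $\Theta(C,\Sigma)=\operatorname{trace}[C\Sigma^{-1}]+c\log|\Sigma|$ and $\Lambda=-\nabla_\Sigma\Theta=KCK-cK$. On the graph, $\Lambda=(\lambda-c)K+(1-\lambda)K^2$. If $\Sigma$ varies by $H'$ with $\lambda$ fixed, then $\operatorname{trace}[H\dot\Lambda]$ equals

$$\mathcal B_c(H,H')\triangleq(c-\lambda)\operatorname{trace}[HKH'K]+2(\lambda-1)\operatorname{trace}[HKH'K^2].$$

In an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_r$,

$$\mathcal B_c(H,H)=\sum_{r,s}H_{rs}^2\,\kappa_r\kappa_s\big[c-\lambda+(\lambda-1)(\kappa_r+\kappa_s)\big]. \tag{10}$$

### Proof of Theorem 3

We show that $\lambda=c=1$ at every $z\in E'$.

*Step 1: Exchanging one source.* Take a small ball $O$ about $x_1$ whose closure contains no other $x_i$, and take $z'\in E'$ near $z$. Exchange the restrictions to $O$ of the estimates $\gamma_\nu$ and $\gamma_\nu'$. This preserves the sum of their separable terms.

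Put $A=\alpha_1Q_1$ and $\Delta=A'-A$. Adding the two optimality inequalities and letting $\nu\to\infty$ gives

$$\Theta(C,\Sigma+\Delta)-\Theta(C,\Sigma)+\Theta(C',\Sigma'-\Delta)-\Theta(C',\Sigma')\ge0 .$$

By Taylor's theorem, $\operatorname{trace}[(\Lambda'-\Lambda)\Delta]\ge-M\|\Delta\|_{\mathcal F}^2$, with $M$ independent of $z'$ near $z$. By Lemma 1, for all $\zeta$,

$$\operatorname{trace}[d\Lambda(\zeta)\,dA(\zeta)]\ge-M\|dA(\zeta)\|_{\mathcal F}^2. \tag{11}$$

Since $N\ge2$, we can fix a point $y$ and a direction $\xi$ such that $Q(y)$ and its derivative along $\xi$ are independent. For $i=1,2$, let $\dot Q_i$ be the derivative of $Q$ at $x_i$ along $\xi$, and set

$$H_i=\langle Y,Q_i\rangle\dot Q_i-\langle Y,\dot Q_i\rangle Q_i .$$

This is a variation of source $i$ alone, and $\langle Y,H_i\rangle=0$. Let $\zeta_i$ produce it as in Lemma 3. Then $dA(\zeta_1)=H_1$ and $dA(\zeta_2)=0$. Taking $\zeta=\zeta_1+t\zeta_2$ in (11), for all real $t$, forces

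$$\mathcal B_c(H_1,H_2)=0. \tag{12}$$

*Step 2: Continuation.* The left side of (12) is analytic in $\lambda$ and in $(\alpha,x)\in\mathbb R^k\times\Omega^k$, wherever $\Sigma\succ0$. It vanishes on the graph. By Lemma 3 and (R), so do all its iterated derivatives along vector fields that preserve $\lambda$ and $D$.

Fix $z\in E'$, with its values $\lambda$ and $\delta$. For this $\lambda$, equation (12) then holds on the whole connected component of the analytic hypersurface $\{D=\delta\}$ that contains $(\alpha,x)$.

Any path in $(\alpha,x)$ along which $Y\ne0$ can be moved into this hypersurface by positively rescaling $\alpha$. Consider two such paths. The first moves every $x_i$ to $y$. The second moves $\alpha$ to $-\alpha$ within $\mathbb R^k\setminus\{0\}$, which is possible as $k\ge2$, and then moves every $x_i$ to $y$. They end at $\Sigma=I+\beta_\pm Q(y)$, with $\beta_+>0>\beta_-$.

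*Step 3: Comparing the endpoints.* At either endpoint, $H_1=H_2=H\ne0$. By (10) and (12),

$$\lambda-c=(\lambda-1)\bar\kappa_\pm,$$

where $\bar\kappa_\pm$ is the average of $\kappa_r+\kappa_s$ with weights $H_{rs}^2\kappa_r\kappa_s$.

If $u\in\ker Q(y)$, the nonnegative function $u^TQ(\cdot)u$ has a minimum at $y$, so $u^THu=0$. Thus $H_{rs}=0$ when both eigenvectors lie in $\ker Q(y)$. On this kernel $\kappa_r=1$. The other $\kappa_r$ are below one for $\beta_+$ and above one for $\beta_-$. Hence $\bar\kappa_+<2<\bar\kappa_-$, which forces $\lambda=c=1$. ∎

### Proof of Theorem 4

Take $c=0$ in the definition of $\Lambda$.

*Part (a).* Write $\Sigma_\nu$ and $\Lambda_\nu$ for the matrices associated with $\gamma_\nu$ and $C_\nu$. Convexity, and optimality along the segment from $\gamma_\nu$ to $\gamma'_\nu$, give

$$h_\nu(\gamma_\nu')\ge h_\nu(\gamma_\nu)+\operatorname{trace}[\Lambda_\nu(\Sigma'_\nu-\Sigma_\nu)].$$

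Add the reversed inequality and pass to the limit. This yields $\operatorname{trace}[(\Lambda'-\Lambda)(\Sigma'-\Sigma)]\ge0$ on $E'$. Hence $\mathcal B_0(H,H)\ge0$ for every variation $H=\dot\Sigma$ in Lemma 3.

As $k\ge2$, there is a nonzero $H\in T_x$ with $\langle Y,H\rangle=0$. Its range lies in that of $Y$. So $H_{rs}\ne0$ only when $\kappa_r,\kappa_s\le1/(1+\theta\mu_{\min})$. By (10), some such pair satisfies $(\lambda-1)(\kappa_r+\kappa_s)\ge\lambda$. Therefore $\lambda>1$ and $2(1-\theta)\ge1+\theta\mu_{\min}$, which is the claimed bound.

*Part (b).* Let $\lambda=1/\theta_0$. The Hessian of $\operatorname{df}+\lambda D$ in $\Sigma$ is $\mathcal B_0$. By (10), it is nonnegative on the convex set $0\prec\Sigma\preceq\sigma_0I$.

By (7), the unrestricted cost is minimized at $\Sigma(\theta_0a,x)$. This matrix satisfies the restriction exactly when $\theta_0\le1/(2+\mu_{\max})$.

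The Hessian of $D$ is $\sum_{r,s}H_{rs}^2\kappa_r\kappa_s(\kappa_r+\kappa_s-1)$. It is nonnegative on the same set, because $\sigma_0<2$. The stated sublevel set of $D$ lies inside that set, so it is convex. The second regularizer is therefore convex. It has the form (2) and satisfies the assumptions of Theorem 2(a). ∎

## Appendix E: Proof of Theorem 5

Let $G=U^TU$. Apply Lemma 2 to $\ell$ and the Euclidean inner product, obtaining directions $\xi_i^*$. For general $x$, let $n_i$ be the component, orthogonal to the range of $U$, of the derivative of $\ell$ at $x_i$ along $\xi_i^*$.

On an open set of full measure, $G$ is invertible, $G_{12}\ne0$, and all $n_i^Tn_j\ne0$. Indeed, $|G|$, $G_{12}$ and $|G|\,n_i^Tn_j$ are analytic on $\Omega^k$ and not identically zero. Restrict $E'$ to this set, and put

$$\Gamma=\operatorname{diag}[\alpha],\qquad W=U^TKU=(G^{-1}+\Gamma)^{-1}.$$

*Step 1: Varying the locations.* Let $\zeta_i$ move $x_i$ along $\xi_i^*$, and change $P$ so as to cancel the part of this motion that lies in the range of $U$. With $\ell_i=\ell(x_i)$,

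$$dC(\zeta_i)=n_ie_i^TPU^T+UPe_in_i^T,\qquad d\Sigma(\zeta_i)=\alpha_i(n_i\ell_i^T+\ell_in_i^T)+UR_iU^T$$

for some symmetric $R_i$. Since $Kn_i=n_i$,

$$\langle d\Sigma(\zeta_i),dC(\zeta_j)\rangle=2(n_i^Tn_j)(\Gamma WP)_{ij}.$$

By (4), $\Gamma WP$ is symmetric on the graph.

Multiply $\Gamma WP=PW\Gamma$ on the left by $(\Gamma W)^{-1}=I+G^{-1}\Gamma^{-1}$, and on the right by its transpose. This gives $P\Gamma^{-1}G^{-1}=G^{-1}\Gamma^{-1}P$, or $\Gamma GP=PG\Gamma$. In particular,

$$\alpha_1(GP)_{12}=\alpha_2(GP)_{21}. \tag{13}$$

*Step 2: Varying the correlations.* Let $\zeta$ change only $P$, by $\dot P=W^{-1}\Xi W^{-1}$, where $\Xi=e_1e_2^T+e_2e_1^T$. Then $\langle Q_i,dC(\zeta)\rangle=\Xi_{ii}=0$ for all $i$.

Apply (4) with $\zeta'$ changing only the diagonal of $P$. It gives $d\Sigma(\zeta)\perp T_x$. Since also $d\Sigma(\zeta)\in T_x$, we have $d\alpha(\zeta)=0$.

By (R), the matrix $\Gamma W\dot P=\Gamma\Xi G^{-1}+\Gamma\Xi\Gamma$ is therefore symmetric. Comparing its $(1,2)$ and $(2,1)$ entries gives $\alpha_1(G^{-1})_{22}=\alpha_2(G^{-1})_{11}$. Together with (13), this yields

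$$(G^{-1})_{11}(GP)_{12}=(G^{-1})_{22}(GP)_{21}.$$

For fixed $x$, this is a linear equation in $P$ in which $P_{22}$ has the nonzero coefficient $(G^{-1})_{11}G_{12}$. Its solution set is null. Hence $E'$, and so $E$, is null. ∎
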